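\documentclass[twoside]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tf}{T_{\mathrm{fix}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Throughput Limits for Adaptive and Offline Multi-Bin Batching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In static batching for large language model (LLM) inference, a batch of $B$ requests runs as long as its longest member.
Multi-bin batching reduces the resulting waste by routing requests to $k$ bins with fixed length boundaries.
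We determine how much throughput any other routing rule can gain with the same $k$ bins, when service times are i.i.d.\ with finite mean, are known on arrival, and requests cannot be moved between bins.
For every distribution, an online policy gains at most a factor $2-1/B$ over the best fixed boundaries, and for every $B$ this factor is sharp as $k\to\infty$.
For a policy that sees all future requests, the largest gain over all distributions is $\ln K+O(\ln\ln K)$ as $K=\min\{k,B\}\to\infty$.
For exponential service times, the gain vanishes as $B$ grows with $k\ge2$.
In that case, for fixed $\epsilon\le1/2$ and large $B$, coming within a factor $1+\epsilon$ of the ideal throughput takes $\log^*B+2/\epsilon+O(\ln(1/\epsilon))$ bins, with or without knowledge of the future.
\end{abstract}

\section{Introduction}

LLM inference servers process requests in batches to exploit parallel hardware.
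Under static batching, the server is occupied until the longest request of the batch finishes, so the composition of the batches determines the throughput.

\citet{guldogan2024} introduced \emph{multi-bin batching} to control this composition.
Their policy divides the range of service times into $k$ intervals, keeps one bin for each interval, and releases a bin when it holds $B$ requests.
They find the best boundaries for uniform service times and optimize an upper bound on the batch time for exponential service times.
They also show that bins are a scarce resource, since in their uniform model the time needed to form a batch grows linearly in $k$.

However, their analysis compares fixed boundaries only with other fixed boundaries.
A scheduler could also look at what each bin currently holds, give an emptied bin a new role, or release a batch early.
For example, let $B=k=2$, and let six requests arrive with service times of $1,4,1,9,4,9$ seconds.
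The best fixed boundary separates $\{1,4\}$ from $\{9\}$ and produces the batches $(1,4),(1,4),(9,9)$, which take 17 seconds.
A scheduler that reuses the first bin after releasing $(1,1)$ produces $(1,1),(4,4),(9,9)$, which take 14 seconds.

This leads to the question that we study: with $k$ bins, how far can multi-bin batching be improved?

We answer it for i.i.d.\ service times that are known on arrival, when a request stays in its bin until its batch is released.
The main tool is a one-dimensional $k$-median problem with an asymmetric distance.
Its solution gives good fixed boundaries, and its value bounds the cost of every other policy from below.
For online policies, the lower bound is a short charging argument.
For offline policies, the contents of the bins depend on future requests, and we need a bound on how well a schedule can exploit the empty regions of a random point set.

Our contributions are the following:
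\begin{itemize}
\item For every distribution with finite mean, no online policy with $k$ bins has more than $2-1/B$ times the throughput of the best $k$ fixed bins. We construct workloads on which the ratio is $2-1/B-O(k^{-1/5})$, uniformly in $B$ (Theorem~\ref{thm:online}).
\item For policies that know all future requests, the largest ratio over all distributions is $\ln K+O(\ln\ln K)$ for large $K=\min\{k,B\}$. The same formula gives their largest advantage over the best online policy (Theorem~\ref{thm:offline}).
\item For the two distributions of \citet{guldogan2024}, little improvement is possible when $B$ is large. With uniform service times and full batches, online routing removes only an $O(\ln B/B)$ fraction of the waste (Theorem~\ref{thm:uniform}). With exponential service times and $k\ge2$, their upper bound is within $O(\ln\ln B/\ln B)$ mean service times of the offline optimum (Theorem~\ref{thm:exp}). Consequently, the number of bins needed for near-ideal throughput grows as the iterated logarithm $\log^*B$ (Corollary~\ref{cor:bins}).
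\end{itemize}

\section{Related Work}

\paragraph{LLM Inference and Scheduling}
The closest work is that of \citet{guldogan2024}, whose model and throughput measure we use.
\citet{yang2024} study the effect of variable output lengths on queueing delay and on the choice of batch size.
\citet{christou2026} quantify the value of lookahead in online batching, for total flow time and batches with a fixed processing time.
\citet{kong2026} and \citet{bao2026} compare schedulers with the optimum in a memory-constrained model of continuous batching, where requests can start while others are running.
These works do not limit the number of batches under formation.
We are not aware of an earlier comparison between fixed bins and general $k$-bin policies.

\paragraph{Online Batching and Bounded-Space Packing}
Online-list batch scheduling \citep{paulus2009} minimizes the sum of the batch maxima for adversarial inputs, with any number of open batches.
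A limit on the number of open bins is classical in bin packing, where the Harmonic algorithm of \citet{lee1985} uses fixed size classes, and it also appears in online bin coloring \citep{krumke2001}.
As in \citet{chrobak2011}, our offline benchmark obeys the same limit as the online policies.

\paragraph{Prophet Inequalities and Paging}
The inequality $\max_j x_j\le m+\sum_j(x_j-m)^+$ used in Lemma~\ref{lem:fixed} is familiar from \citet{lai1976} and from the threshold prophet inequality of \citet{samuelcahn1984}.
A logarithmic advantage from seeing the future is known in paging \citep{fiat1991}.
Our offline construction borrows the idea behind it, which is to free a slot during an unusually long gap between requests.

\paragraph{Clustering and Mixture Bounds}
Our distance is the check loss of \citet{koenker1978}.
The exactness of the $k$-median linear program on a line is classical; see \citet{devries2007} for background.
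We include the short argument that we need, which uses systematic sampling \citep{madow1949}.
The truncation obtained from its dual plays a role similar to the sensitivity bounds of \citet{langberg2010}.
Lemma~\ref{lem:stair} uses a weighted mixture over piecewise constant sequences, as in \citet{herbster1998}, with an encoding in which only the upward steps contribute to the leading term.

\section{Problem Setup and the Classes of $k$-Bin Policies}

We first describe the workload and then the policies to be compared.
Throughout, $B\ge2$ and $k\ge1$ are integers.

\begin{assumption}\label{asm:iid}
Requests arrive at a single server according to a Poisson process.
Their service times $X_1,X_2,\ldots$ are i.i.d.\ copies of a variable $X\ge0$ with distribution $F$ and $0<\E X<\infty$, independent of the arrival times.
Each service time is known when the request arrives.
\end{assumption}

Assumption~\ref{asm:iid} is in force in all our results.
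The arrival rate does not affect the quantities below, so we set it to one.

\begin{definition}[$k$-bin schedule]
A schedule partitions the requests $1,\ldots,n$ into batches of size at most $B$.
A batch is \emph{open} at request $t$ if $t$ lies between its first and last members, inclusive.
In a \emph{$k$-bin schedule}, at most $k$ batches are open at each $t$.
The \emph{level} of a batch is its largest service time, and the \emph{cost} $C_n$ is the sum of the levels.
\end{definition}

\begin{definition}[Throughput]
The service time per $B$ requests of a policy is $T=\liminf_{n\to\infty}(B/n)\,\E C_n$, and its throughput is $B/T$.
\end{definition}

We consider three classes of policies, all of which know $F$.
\begin{itemize}
\item A \emph{fixed-bin policy} partitions $[0,\infty)$ into at most $k$ intervals and batches the requests of each interval in arrival order, $B$ at a time. This is multi-bin batching, for which
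\begin{equation}\label{eq:fixed}
T=\sum_i\Pr(\text{bin}=i)\,\E\Big[\max_{j\le B}X_j\ \Big|\ X_1,\ldots,X_B\text{ are in bin }i\Big].
\end{equation}
\item An \emph{online policy} has $k$ bins, each holding at most one unfinished batch. It places each arriving request in a bin, using that request's service time, the whole past, and independent randomness. A batch is released when it reaches size $B$. The policy may also release it at any earlier moment, even after seeing the next request. Unfinished batches are released after request $n$.
\item The \emph{offline policy} sees $X_1,\ldots,X_n$ and chooses a $k$-bin schedule of minimum cost.
\end{itemize}
Let $\Tf$, $\Ton$ and $\Toff$ be the infima of $T$ over these classes. Then
\[
\E X\le\Toff\le\Ton\le\Tf .
\]
The ratios $\Tf/\Ton$ and $\Tf/\Toff$ are the throughput gains over the best fixed boundaries, and $B/\E X$ is the ideal throughput.

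\subsection{An Asymmetric $k$-Median Problem}

For $\beta>0$ and a finite nonempty set of centers $S\subset[0,\infty)$, define
\[
d(x,m)=\max\{m-x,\ \beta(x-m)\},\qquad d_S(x)=\min_{m\in S}d(x,m),\qquad D_k(\beta)=\inf_{|S|\le k}\E\,d_S(X).
\]
Note that
\begin{equation}\label{eq:check}
x+d(x,m)=m+(\beta+1)(x-m)^+ .
\end{equation}
The case $\beta=B-1$ gives our main benchmark,
\[
Q=\E X+D_k(B-1)=\inf_{|S|\le k}\E\min_{m\in S}\big[m+B(X-m)^+\big].
\]

\section{Throughput Analysis of Online Policies}

In this section, we compare both fixed bins and online policies with $Q$, and then show that the combined bound is sharp.

\begin{lemma}\label{lem:fixed}
We have $\Tf\le Q$.
\end{lemma}
\begin{proof}
Fix $S$ with $|S|\le k$, take $\beta=B-1$, and assign each $x$ to its nearest center, breaking ties toward the smaller one.
For $m<m'$, the difference $d(x,m)-d(x,m')$ is nondecreasing in $x$ by \eqref{eq:check}, so the resulting bins are intervals.
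In the bin with center $m$, use $\max_jX_j\le m+\sum_j(X_j-m)^+$.
Then \eqref{eq:fixed} is at most $\E\min_{m\in S}[m+B(X-m)^+]$.
\end{proof}

For an online policy, let $S_t$ be the set of the current levels of the $k$ bins just before $X_t$ is revealed, where an empty bin has level $0$.
This set is independent of $X_t$.
Let $m_t\in S_t$ be the level, at that moment, of the bin that receives request $t$.

\begin{lemma}\label{lem:charge}
On every sample path of an online policy,
\[
\sum_{t\le n}(X_t-m_t)^+\le C_n\qquad\text{and}\qquad\sum_{t\le n}m_t\le(B-1)C_n .
\]
\end{lemma}
\begin{proof}
If request $t$ joins an existing batch, it raises the level of that batch by $(X_t-m_t)^+$.
If it starts a batch, the increase is $X_t$, which is no smaller.
These increases sum to $C_n$, which gives the first inequality.

If $m_t>0$, charge $m_t$ to the batch that occupied the chosen bin before $X_t$ was revealed.
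That batch had between $1$ and $B-1$ members, and it now either grows or is released.
Hence each batch is charged at most $B-1$ times, and no charge exceeds its final level.
\end{proof}

Both of our extremal examples come from the following family.

\begin{definition}[Tiered workload]\label{def:tier}
Let $J\ge1$ and $0\le\phi\le1/2$, and let $R>B$ be large.
For $i=1,\ldots,J$, tier $i$ consists of \emph{long} requests, with service time $R^i$ and probability $R^{-i}$, and \emph{short} requests, with service time $R^i/B$ and probability $\phi BR^{-i}$.
All other requests are \emph{base} requests, with service time $1$.
\end{definition}

In each tier, long requests bring service time at rate $1$, and short requests at rate $\phi$.
Our policies for this workload use $k-1$ regular bins and one \emph{spare} bin.
The spare bin takes all requests that are not placed elsewhere and releases only full batches.
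Its long-run cost per unit time is at most $1/B$ plus the rate at which it receives service time from the tiers.

\begin{theorem}\label{thm:online}
There is an absolute constant $c$ such that, for all $B\ge2$ and $k\ge1$,
\[
2-\frac1B-c\,k^{-1/5}\ \le\ \sup_F\frac{\Tf}{\Ton}\ \le\ 2-\frac1B .
\]
The lower bound holds even for online policies that release only full batches.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Since $S_t$ is independent of $X_t$, we have $\E[m_t+B(X_t-m_t)^+]\ge Q$.
Lemma~\ref{lem:charge} gives $nQ\le(2B-1)\E C_n$, so $Q\le(2-1/B)\Ton$.
Lemma~\ref{lem:fixed} completes the upper bound.

\emph{The workload.}
For the lower bound, we may assume that $k$ exceeds a large absolute constant.
Take the tiered workload with
\[
\phi=k^{-1/5},\qquad \iota=\frac{1/B+\phi}{1+\phi},\qquad J=\left\lfloor\frac{k-1-k^{3/5}}{1-\iota}\right\rfloor .
\]
Then $\max\{1/B,\phi/2\}\le\iota\le2/3$ and $k/2\le J\le3k$.
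We let $R\to\infty$ with everything else fixed.

\emph{Fixed bins.}
There are finitely many partitions of the $2J+1$ ordered request types into intervals, so it suffices to find the limit for each one.
Say that a bin \emph{starts} at its shortest type.
Attribute to tier $i$ the part of $T/B$ in \eqref{eq:fixed} that comes from batches whose maximum lies in tier $i$.
Within a bin, the conditional probability of every tier above the one where the bin starts tends to zero.
The limiting contribution of tier $i$ is therefore as follows.
\begin{itemize}
\item If no bin starts in the tier, it is $1+\phi$.
\item If a bin starts only at the long type, it is $\phi+1/B\ge\iota$.
\item If a bin starts only at the short type, the batches that contain a long request contribute
$(\phi+1/B)\big[1-(1+\tfrac1{\phi B})^{-B}\big]$, which is at least $\iota$ by Bernoulli's inequality.
\item If bins start at both types, it is $(1+\phi)/B$. This is at least $2\iota-1$, because $1/B+\phi\le1$.
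\end{itemize}
Thus a tier with $j$ starts contributes at least $1-(1-\iota)j$.
Since $k\le(1-\iota)J+2+k^{3/5}$ and $J\iota\ge k^{4/5}/4$,
\begin{equation}\label{eq:fixlow}
\liminf_{R\to\infty}\frac{\Tf}{B}\ge J-(1-\iota)k\ge J\iota(2-\iota)-2-k^{3/5}\ge J\iota\Big(2-\frac1B-O(\phi)\Big).
\end{equation}

\emph{An online policy.}
Each tier alternates between being idle and busy.
A long request that finds its tier idle starts a \emph{group}, consisting of itself and the next $B-1$ requests of the tier.
The tier is busy until the group is complete.
If a regular bin is empty when a group starts, the group takes that bin.
Otherwise the whole group is diverted to the spare bin.
Requests outside groups also go to the spare bin.

The tiers evolve as independent finite Markov chains, whatever the routing.
In tier $i$, idle periods have mean $R^i$ and busy periods have mean $(B-1)R^i/(1+\phi B)$, so the stationary probability of being idle is $\iota$.
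Groups start at rate $\iota R^{-i}$, so those in regular bins cost at most $\iota$ per unit time.
Short requests outside groups bring service time at rate $\iota\phi$.

A group is diverted only if at least $k-1$ other tiers are busy when it starts.
This event is independent of the contents of the group.
In stationarity, the number of other busy tiers is binomial, with mean at most $k-1-k^{3/5}$ and variance at most $J\iota$.
By Chebyshev's inequality, the event has probability $\pi\le J\iota k^{-6/5}\le3\iota\phi$.
The diverted groups of a tier bring service time at rate at most $\pi(1+\phi)$, and so
\[
\frac{\Ton}{B}\le\frac1B+J(1+\phi)(\iota+\pi)\le J\iota\,(1+O(\phi)).
\]
Dividing \eqref{eq:fixlow} by this bound proves the theorem.
\end{proof}

\begin{remark}
The error term does not depend on $B$.
Hence the largest gain tends to $2$ whenever $k$ and $B$ both grow, including when $k$ is much smaller than $B$.
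\end{remark}

\section{Throughput Analysis of Offline Policies}

The preceding argument relies on the independence of $S_t$ and $X_t$.
An offline policy can instead leave a range of service times without a suitable bin exactly when no such request is about to arrive.
We bound this advantage with two lemmas.
The first allows us to truncate the distances, and it is the source of the dependence on $k$.

\begin{lemma}\label{lem:cap}
Suppose that $F$ has finite support $V$, and let $\beta>0$.
There is a function $\alpha:V\to[0,\infty)$ with $\E\alpha(X)\le(k+1)D_k(\beta)$ such that
\begin{equation}\label{eq:cap}
\E\min\{\alpha(X),d_S(X)\}\ge D_k(\beta)\quad\text{for all }S\subseteq\operatorname{supp}F\text{ with }1\le|S|\le k .
\end{equation}
\end{lemma}

Appendix~\ref{app:cap} proves Lemma~\ref{lem:cap} by linear programming duality.
The second lemma bounds the area under a staircase that has few steps and covers few random points.
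For $h=(h_1,\ldots,h_n)$, let $N(h)$ be the larger of the number of indices with $h_{t+1}>h_t$ and the number with $h_{t+1}<h_t$.
Given $\theta>0$, $0<\delta\le1$ and $\ell\ge1$, put
\begin{equation}\label{eq:params}
\rho=1-e^{-\theta}-2\delta,\qquad\Lambda=\ell+2\ln(\ell/\delta^2)+17 .
\end{equation}
We only use parameters for which $\rho>0$.

\begin{lemma}\label{lem:stair}
Let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $[0,1]$, let $n\ge1$, and let $0<p\le1$.
There is a random variable $\xi$ with $\E\xi\le\theta npe^{-\ell}+\Lambda$ such that, simultaneously for all $h\in[0,p]^n$,
\[
\rho\sum_{t\le n}h_t\le\theta\sum_{t\le n}\ind\{U_t<h_t\}+\Lambda N(h)+\xi .
\]
\end{lemma}

Appendix~\ref{app:stair} proves Lemma~\ref{lem:stair}.
A staircase can have $2N(h)$ steps, but the proof pays $\ell$ only for the upward ones.
This is what gives the sharp leading constant in Theorem~\ref{thm:offline}.
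We now apply the lemma to schedules.

\begin{lemma}\label{lem:master}
Let $\beta>0$ and $D=D_k(\beta)$.
Let $\alpha$ be a measurable function with values in $[0,\infty]$ that satisfies \eqref{eq:cap}, and let $\kappa\ge0$ satisfy
\begin{equation}\label{eq:kappa}
\min\big\{D,\ \E(s-(\beta+1)X)^+\big\}\le\kappa s\quad\text{for all }s\ge0 .
\end{equation}
Then, with the parameters in \eqref{eq:params},
\begin{equation}\label{eq:master}
\rho\,(D-\kappa\Toff)\le\theta\,(\Toff-\E X)+\frac{\beta}{B}\Lambda\Toff+\theta e^{-\ell}\,\E\min\{\beta X,\alpha(X)\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Slicing the distance.}
For $z\in\mathbb R$, let $b_S(z)$ be the smallest center in $S$ that exceeds $z$, or $\infty$ if there is none. Put
\[
W_S(z)=\big\{x\in\operatorname{supp}F:\ 0<\beta(x-z)<\min\{\alpha(x),\,b_S(z)-x\}\big\}.
\]
We claim that, for $x\in\operatorname{supp}F$,
\begin{equation}\label{eq:slice}
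\min\{\alpha(x),d_S(x)\}=\beta\int_{-\infty}^{\infty}\ind\{x\in W_S(z)\}\,dz .
\end{equation}
Let $a$ be the largest center below $x$, or $-\infty$, and let $b$ be the smallest center that is at least $x$, or $\infty$.
Then $d_S(x)=\min\{\beta(x-a),b-x\}$.
If $z<a$, then $b_S(z)<x$ and the integrand vanishes.
If $a\le z<x$, then $b_S(z)=b$.
The integral is therefore $\min\{x-a,\alpha(x)/\beta,(b-x)/\beta\}$, which proves \eqref{eq:slice}.
For $z<0$ we have $b_S(z)=\min S$, so negative $z$ contribute at most $(\min S-(\beta+1)x)^+$ to the right side.

\emph{Applying it to a schedule.}
Take an optimal $k$-bin schedule.
Let $S^*_t$ be the set of the final levels of the batches open at $t$, and let $M_t\in S^*_t$ be the level of the batch containing $t$.
Then $\sum_tM_t\le BC_n$.
For $z\ge0$, let $h_t(z)$ be the probability that $F$ assigns to $W_{S^*_t}(z)$.
By \eqref{eq:cap}, \eqref{eq:kappa} and \eqref{eq:slice}, we have $D\le\kappa M_t+\beta\int_0^\infty h_t(z)\,dz$ on every sample path.
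Hence
\begin{equation}\label{eq:area}
\beta\int_0^\infty\sum_th_t(z)\,dz\ge nD-\kappa BC_n .
\end{equation}
Since $d_{S^*_t}(X_t)\le M_t-X_t$, identity \eqref{eq:slice} also gives
\begin{equation}\label{eq:hits}
\beta\int_0^\infty\sum_t\ind\{X_t\in W_{S^*_t}(z)\}\,dz\le BC_n-\sum_tX_t .
\end{equation}
Let $N_z$ be the number of batches with level above $z$.
Let $G_z=\{x\in\operatorname{supp}F:0<\beta(x-z)<\alpha(x)\}$ and $p_z=\Pr(X\in G_z)$. Then
\begin{equation}\label{eq:integrals}
\int_0^\infty N_z\,dz=C_n,\qquad\beta\int_0^\infty p_z\,dz=\E\min\{\beta X,\alpha(X)\}<\infty .
\end{equation}

\emph{One slice.}
Fix $z\ge0$.
We have $W_{S^*_t}(z)=G_z\cap[0,y_t)$, where $y_t=(\beta z+b_{S^*_t}(z))/(\beta+1)$.
Thus $h_t(z)\le p_z$.
The sequence $h_t(z)$ can increase only when a batch with level above $z$ closes, and can decrease only when such a batch opens.
So $N(h(z))\le N_z$.

Let $Y_t=X_t$ if $X_t\in G_z$, and $Y_t=\infty$ otherwise.
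On an enlarged probability space, write $Y_t$ as its quantile function evaluated at $U_t$, where the $U_t$ are i.i.d.\ uniform.
Then $U_t<h_t(z)$ implies $Y_t<y_t$, that is, $X_t\in W_{S^*_t}(z)$.
It follows that
\[
\rho\,\E\sum_th_t(z)\le\theta\,\E\sum_t\ind\{X_t\in W_{S^*_t}(z)\}+\Lambda\,\E N_z+\theta np_ze^{-\ell}+\min\{\Lambda,np_z\}.
\]
Indeed, this is Lemma~\ref{lem:stair} if $np_z>\Lambda$, and otherwise the left side is at most $np_z$.

Multiply by $\beta$, integrate over $z\ge0$, and substitute \eqref{eq:area}--\eqref{eq:integrals}.
By dominated convergence, $\int_0^\infty\min\{\Lambda,np_z\}\,dz=o(n)$.
Dividing by $n$, along a subsequence on which $(B/n)\E C_n\to\Toff$, gives \eqref{eq:master}.
\end{proof}

The next theorem combines these lemmas with a matching construction.

\begin{theorem}\label{thm:offline}
Let $K=\min\{k,B\}$ exceed a sufficiently large absolute constant. Then
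\[
\ln K-3\ln\ln K-O(1)\ \le\ \sup_F\frac{\Ton}{\Toff}\ \le\ \sup_F\frac{\Tf}{\Toff}\ \le\ \ln K+O(\ln\ln K),
\]
with absolute implied constants.
The lower bound holds even for offline schedules in which all but at most $2k$ batches are full.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Suppose first that $F$ has finite support.
Apply Lemma~\ref{lem:master} with $\beta=B-1$, $\kappa=1$, the function $\alpha$ of Lemma~\ref{lem:cap}, and
\[
\ell=\ln K+2\ln\ln K,\qquad\theta=\ln\ell,\qquad\delta=1/\ell .
\]
Then $\rho=1-3/\ell\le\theta$ and $\Lambda=\ell+6\ln\ell+17$.
Also $\E\min\{\beta X,\alpha(X)\}\le(K+1)Q$, and $\theta e^{-\ell}(K+1)\le1/\ell$ for large $K$.
Moving $\theta\E X$ to the left side of \eqref{eq:master} gives
\begin{equation}\label{eq:Qoff}
(1-4/\ell)\,Q\le(\ell+7\ln\ell+18)\,\Toff .
\end{equation}
Replacing $X$ by a finite-valued function $X'$ of $X$ changes each of $Q$ and $\Toff$ by at most $B\,\E|X-X'|$.
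This can be made arbitrarily small, so \eqref{eq:Qoff} holds for every $F$.
The upper bound follows from Lemma~\ref{lem:fixed}.

\emph{The workload.}
Take the tiered workload with $\phi=0$ and
\[
u=\ln K-3\ln\ln K,\qquad\nu=(k-1)e^{-u},\qquad r=\lfloor u\nu\rfloor,\qquad J=r+k-1 .
\]
Then $\nu\ge(\ln K)^3/2$ and $r\le k$.
Call the tiers $1,\ldots,r$ \emph{frequent} and the other $k-1$ tiers \emph{rare}.

\emph{Online policies.}
Before each arrival, at least $J-k=r-1$ of the values $R,\ldots,R^J$ are absent from $S_t$.
If $R^i$ is absent, every $m\in S_t$ is at most $R^{i-1}$ or at least $R^{i+1}$.
In both cases, $m/R+(R^i-m)^+\ge R^i(1-1/R)$.
Hence $\E[m_t/R+(X_t-m_t)^+]\ge(r-1)(1-1/R)$.
By Lemma~\ref{lem:charge}, these expectations sum to at most $(1+B/R)\E C_n$, so
\begin{equation}\label{eq:onlow}
\liminf_{R\to\infty}\Ton/B\ge r-1\ge u\nu-2 .
\end{equation}

\emph{An offline schedule.}
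Extend the arrival process to the whole time axis.
A \emph{gap} of a tier is the open interval between two consecutive arrivals of that tier.
Cut a gap of a rare tier $i$ if it is longer than $uR^i$.
Call a time \emph{good} if it lies in cut gaps of at least $r$ rare tiers.
Cut a gap of a frequent tier unless all times in its closure are good.
The uncut gaps link the requests of each tier into chains.
Send the chains with one request, and all base requests, to the spare bin.
Split every other chain into consecutive batches of size $B$ and at most one smaller batch.

At a good time, at most $k-1-r$ rare tiers and $r$ frequent tiers have an open batch.
At any other time, only rare tiers have one.
So $k-1$ regular bins suffice.

Since each chain ends at a cut gap, a tier costs at most $1/B+\Pr(\text{a gap is cut})$ per unit time, including its requests in the spare bin.
For a rare tier, this probability is $e^{-u}$.
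The gap of a rare tier that covers a fixed time is a sum of two independent exponential variables, so it is cut with probability $(1+u)e^{-u}$.
The number of such cut gaps is binomial with mean $(1+u)\nu\ge r+\nu$.
By Chebyshev's inequality, a fixed time fails to be good with probability $\pi\le(1+u)/\nu$.
A frequent gap is cut only if its start is not good or a rare request arrives during it, which has probability at most $\pi+O(1/R)$.
Restricting the schedule to the first $n$ requests after time zero, we obtain
\[
\limsup_{R\to\infty}\frac{\Toff}{B}\le\frac{J+1}{B}+\nu+r\pi\le\frac{2k}{K}+\nu+u(1+u)=\nu\Big(1+O\Big(\frac1{\ln K}\Big)\Big).
\]
Together with \eqref{eq:onlow}, this gives a ratio of at least $u-O(1)$.

\emph{Full batches.}
Divert to the spare bin every tier request that is not immediately followed by $B-1$ base requests.
This affects an $O(B/R)$ fraction of each tier and does not change the limit.
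Then complete each nonempty regular batch with the base requests that immediately follow its last member.
No regular batch starts among these requests, so $k-1$ regular bins still suffice.
Only the batches truncated at the two ends of the horizon can remain incomplete, and there are at most $2k$ of them.
\end{proof}

\begin{remark}
The proof of the upper bound uses only $K\ge\min\{k,B\}$.
In particular, for a fixed number of bins, the gain is bounded by a constant that depends on neither the batch size nor the distribution.
\end{remark}

\section{Analysis under Uniform and Exponential Service Times}

The tiered workloads span a very wide range of service times.
In this section, we show that much less can be gained on the two distributions considered by \citet{guldogan2024}.

For $X$ uniform on $[l_{\min},l_{\max}]$ and $\Delta=l_{\max}-l_{\min}$, their Lemma~4.1 and Theorem~4.2 give
\[
\Tf=\E X+\frac{\Delta}{2k}\cdot\frac{B-1}{B+1}.
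\]
We call $T-\E X$ the waste of a policy.

\begin{theorem}\label{thm:uniform}
For uniform service times, every online policy that releases only full batches before the end of the horizon has
\[
T\ge\E X+\frac{\Delta}{2k}\,c_B^2,\qquad\text{where}\quad c_B=\frac1B\sum_{j=1}^{B-1}\sqrt{\frac{j}{j+1}}\ge1-\frac{H_B}{B}
\]
and $H_B$ is the $B$-th harmonic number.
\end{theorem}

\begin{proof}
Define the padding of a batch as its size times its level, minus the sum of its service times.
The total padding is at most $BC_n-\sum_tX_t$.
Starting a batch adds no padding.
Adding $x$ to a batch with $j\ge1$ members and level $m$ adds $\max\{m-x,j(x-m)\}$.

Fix $w>0$, and give a reward $w_j=w\sqrt{j/(j+1)}$ for joining a batch with $j$ members.
As a function of $x$, the positive part of the reward minus the added padding is a triangle of area $w_j^2(1+1/j)/2=w^2/2$.
There are at most $k$ batches to join, so the expected reward minus padding is at most $kw^2/(2\Delta)$ per request.
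At least $n/B-k$ batches are full, and each collects $wBc_B$.
Therefore $T-\E X\ge wc_B-kw^2/(2\Delta)$, and we take $w=\Delta c_B/k$.
The bound on $c_B$ follows from $\sqrt{j/(j+1)}\ge j/(j+1)$.
\end{proof}

\begin{remark}
For $B=128$, we have $c_B^2\approx0.949$ and $(B-1)/(B+1)\approx0.984$.
Such a policy therefore removes less than $4\%$ of the waste of fixed bins, for every $k$.
\end{remark}

For exponential service times, \citet[Lemma~6.1]{guldogan2024} describe their boundaries through the recursion
\[
L_1=H_B,\qquad L_j=1+\ln L_{j-1}.
\]
Their upper bound on the batch time evaluates to $L_k/\mu$.
The next theorem shows that no $k$-bin policy does substantially better.

\begin{theorem}\label{thm:exp}
For exponential service times with rate $\mu$, as $B\to\infty$ and uniformly in $k\ge2$,
\[
L_k-O\Big(\frac{\ln\ln B}{\ln B}\Big)\le\mu\Toff\le\mu\Ton\le\mu\Tf\le L_k .
\]
\end{theorem}

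Appendix~\ref{app:exp} proves Theorem~\ref{thm:exp}.
It applies Lemma~\ref{lem:master} with $\beta$ slightly smaller than $B$, which makes the advantage from seeing the future negligible while barely changing the $k$-median value.
Let $\log^*B$ be the number of times that $\ln$ must be applied to $B$ to obtain a value of at most $1$.

\begin{corollary}\label{cor:bins}
Let the service times be exponential, let $0<\epsilon\le1/2$, and let $B$ be sufficiently large in terms of $\epsilon$.
In each of the three classes of policies, the least number of bins for which the optimal $T$ is at most $(1+\epsilon)\E X$ is
\[
\log^*B+\frac2\epsilon+O\Big(\ln\frac1\epsilon\Big),
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
Let $k(\epsilon)$ be the first index with $L_k\le1+\epsilon$.
By Theorem~\ref{thm:exp}, for large $B$ the required number exceeds $2$ and lies between $k(\epsilon+\epsilon^2)$ and $k(\epsilon)$.

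Let $\ln^{(j)}$ denote the $j$-fold logarithm.
Induction gives $\ln^{(j)}B\le L_j\le2\ln^{(j)}B$ as long as $\ln^{(j)}B\ge2$.
Hence the first index $j_0$ with $L_{j_0}\le2$ is $\log^*B+O(1)$.
Put $v_j=L_{j_0+j}-1$, so that $\ln2<v_0\le1$ and $v_{j+1}=\ln(1+v_j)$.
On $(0,1]$, the function $1/\ln(1+v)-1/v$ equals $1/2+O(v)$ and is bounded below by a positive constant.
Thus $v_j=O(1/(j+1))$, and then $1/v_j=j/2+O(\ln(j+2))$.
The stated formula follows for both $k(\epsilon)$ and $k(\epsilon+\epsilon^2)$.
\end{proof}

\section{Conclusion}

We determined how much throughput can be gained by replacing the fixed boundaries of multi-bin batching with other routing rules for the same $k$ bins.
For i.i.d.\ service times known on arrival, the largest online gain tends to $2-1/B$ as $k$ grows, and the largest offline gain is asymptotic to $\ln\min\{k,B\}$.
The extremal workloads are not meant as models of real traffic, and for uniform and exponential service times our bounds show that fixed boundaries are close to optimal at large batch sizes.
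The analysis does not cover latency, prediction errors, continuous batching, or moving requests between bins.
Open questions include the exact largest gain for small $k$, and the largest gain when the ratio between the longest and shortest service times is bounded.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

\begin{proof}
Write $D_j=D_j(\beta)$.
With the assignment of points to centers held fixed, the cost of a center is convex and piecewise linear, with breakpoints in $V$.
So optimal centers can be chosen in $V$.
Consider the following linear program in nonnegative variables, with $x,m\in V$:
\[
\min\sum_{x,m}\Pr(X=x)\,d(x,m)\,u_{xm}\quad\text{subject to}\quad\sum_mu_{xm}\ge1,\quad u_{xm}\le y_m,\quad\sum_my_m\le k+\tfrac12 .
\]

We first show that its value is at least $(D_k+D_{k+1})/2$.
Given a feasible solution, increase $y$ until $\sum_my_m=k+1/2$.
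Partition $[0,k+1/2)$ into intervals of lengths $y_m$, in increasing order of $m$.
Let $S$ contain the centers whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.
Then $1\le|S|\le k+1$, and $|S|\le k$ with probability at least $1/2$.
For $x\in V$ and $v\ge0$, the centers with $d(x,m)\le v$ are consecutive, so
\[
\Pr\big(d_S(x)>v\big)=\Big(1-\sum_{m:\,d(x,m)\le v}y_m\Big)^+\le\sum_{m:\,d(x,m)>v}u_{xm}.
\]
Integrating over $v$ and averaging over $x$ shows that the expected cost of $S$ is at most the objective value, as required.

By duality, there are $\alpha\ge0$ and $\lambda\ge0$ such that
\begin{equation}\label{eq:dual}
\E(\alpha(X)-d(X,m))^+\le\lambda\ \text{ for all }m\in V,\qquad\E\alpha(X)-\big(k+\tfrac12\big)\lambda\ge\tfrac12(D_k+D_{k+1}).
\end{equation}
For every nonempty $S\subseteq V$, we have $\min\{\alpha(x),d_S(x)\}\ge\alpha(x)-\sum_{m\in S}(\alpha(x)-d(x,m))^+$.
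Hence
\begin{equation}\label{eq:weak}
\E\min\{\alpha(X),d_S(X)\}\ge\E\alpha(X)-|S|\lambda .
\end{equation}
In particular, $D_j\ge\E\alpha(X)-j\lambda$ for $j=k$ and $j=k+1$.
By \eqref{eq:dual}, both are equalities.
Therefore $\lambda=D_k-D_{k+1}\le D_k$ and $\E\alpha(X)=D_k+k\lambda\le(k+1)D_k$.
Finally, \eqref{eq:weak} gives \eqref{eq:cap}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stair}}\label{app:stair}

\begin{proof}
For a finitely supported sequence $f$ with values in $[0,p]$, write $A(f)=\sum_tf_t$ and $\Gamma(f)=\sum_t\ind\{U_t<f_t\}$.
If $f$ is deterministic, independence gives
\begin{equation}\label{eq:mgf}
\E\exp\big((1-e^{-\theta})A(f)-\theta\Gamma(f)\big)\le1 .
\end{equation}
We approximate every $h$ by a member of a fixed countable family, and average \eqref{eq:mgf} over that family.

\emph{The family.}
Let $I=\lceil\ell/\delta\rceil$, and consider the heights $\eta_i=pe^{-i\delta}$ for $0\le i\le I$.
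Then $pe^{-\ell-1}\le\eta_I\le pe^{-\ell}$.
A \emph{brick} of height $\eta$ occupies $w(\eta)=\lceil1/\eta\rceil$ consecutive positions, so its area lies in $[1,2]$.
Let $s_{\max}=\lceil e^{\ell+1}\rceil\le e^{\ell+2}$.

A \emph{word} is a finite nonempty list of integer triples $(s,i,a)$, with $0\le s\le s_{\max}$, $0\le i\le I$ and $a\ge0$.
It defines a sequence $f$ from left to right: each triple skips $s\,w(p)$ positions and then lays $a$ bricks of height $\eta_i$.
Outside the bricks, $f$ is zero.
Give a triple the weight
\[
\frac{(1-e^{-\delta})e^{-\delta a}}{4(I+1)}\times\begin{cases}1&\text{if }s=0,\\1/s_{\max}&\text{if }s\ge1,\end{cases}
\]
and give a word the product of the weights of its triples.
The weights of the triples sum to $1/2$, so the weights of the words sum to $1$.

Let $Z$ be the weighted sum, over all words, of the exponentials in \eqref{eq:mgf}.
Then $\E Z\le1$, and $Z$ is at least the weight of a word with no bricks.
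So $\ln Z$ is integrable and $\E\ln Z\le0$.
The number of bricks of a word is at most $A(f)$, and $4(I+1)/(1-e^{-\delta})\le24\ell/\delta^2$.
Bounding one term of $Z$ by the whole sum, we find that every word with $q$ triples, at most $N$ of which have $s\ge1$, satisfies
\begin{equation}\label{eq:word}
(\rho+\delta)A(f)\le\theta\Gamma(f)+N(\ell+2)+q\ln(24\ell/\delta^2)+\ln Z .
\end{equation}

\emph{Rounding the heights.}
Given $h$, put $N=N(h)$.
Let $g_t$ be the largest $\eta_i$ not exceeding $h_t$, or $\eta_I$ if there is none.
This rounding is monotone, so $N(g)\le N$. Moreover,
\[
A(g)\ge e^{-\delta}A(h),\qquad\Gamma(g)\le\Gamma(h)+Y,\qquad\text{where }Y=\sum_{t\le n}\ind\{U_t<\eta_I\}.
\]
The sequence $g$ has $q\le2N+1$ maximal constant runs.
Let run $j$ occupy the positions in $(t_{j-1},t_j]$, with $t_0=0$, and let $v_j$ be its height.

\emph{Choosing a word.}
We use one triple $(s_j,i_j,a_j)$ for each run, with $\eta_{i_j}=v_j$.
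Starting from $\tau_0=0$, its bricks occupy $(\sigma_j,\tau_j]$, where
\[
\sigma_j=\tau_{j-1}+s_jw(p),\qquad\tau_j=\sigma_j+a_jw(v_j).
\]
If $j>1$ and $v_j>v_{j-1}$, let $s_j\ge0$ be the least integer for which $\sigma_j\ge t_{j-1}$.
Otherwise let $s_j=0$.
Let $a_j\ge0$ be the largest integer for which $\tau_j\le t_j$, with $a_j=0$ if $\sigma_j>t_j$.
These rules give, by induction,
\begin{equation}\label{eq:pointer}
\sigma_j<t_{j-1}+w(p),\qquad t_j-w(v_j)<\tau_j<t_j+w(p).
\end{equation}
In particular, for $j>1$ we have $t_{j-1}-\tau_{j-1}\le w(v_{j-1})-1<e^{\ell+1}/p$, so $s_j\le s_{\max}$.
We have thus defined a word, and at most $N$ of its skips are nonzero.

We claim that $g_t\ge v_j$ for all $t\in(\sigma_j,t_j]$.
This is clear for the first run and after an upward step, because then $\sigma_j\ge t_{j-1}$.
After a downward step, it follows from the claim for $j-1$, because $\sigma_j\ge\sigma_{j-1}$ and $v_j<v_{j-1}$.
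Hence the sequence $f$ of the word is supported in $\{1,\ldots,n\}$ and satisfies $f\le g$.
By \eqref{eq:pointer}, we also have $v_j(\tau_j-\sigma_j)\ge v_j(t_j-t_{j-1})-4$. Therefore
\[
A(f)\ge e^{-\delta}A(h)-4q,\qquad\Gamma(f)\le\Gamma(h)+Y .
\]
Substitute these bounds into \eqref{eq:word}.
Since $\rho+\delta\le1$, $(\rho+\delta)e^{-\delta}\ge\rho$, $q\le2N+1$ and $4+\ln24<7.5$, we get
\[
\rho A(h)\le\theta\Gamma(h)+\Lambda N+\big(\theta Y+\Lambda+\ln Z\big).
\]
The last term does not depend on $h$, and its expectation is at most $\theta npe^{-\ell}+\Lambda$.
We take it as $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
By scaling, let $\mu=1$. We use the identity
\begin{equation}\label{eq:logmin}
\min_{y\ge0}\,(y+e^{-y}v)=1+\ln v\qquad(v\ge1).
\end{equation}

\emph{Upper bound.}
This is the argument of \citet{guldogan2024}.
Take boundaries $0=l_0\le l_1\le\cdots\le l_{k-1}$.
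A batch in bin $i<k$ has level at most $l_i$, and a batch in the last bin has mean level $l_{k-1}+H_B$.
Summation by parts in \eqref{eq:fixed} gives
\[
\Tf\le\sum_{i<k}e^{-l_{i-1}}(l_i-l_{i-1})+e^{-l_{k-1}}H_B .
\]
Minimizing over the increments from last to first with \eqref{eq:logmin} yields $L_k$.

\emph{Reduction to the $k$-median value.}
Let $\gamma=B/(\ln B)^3\ge2$, $\beta=\gamma-1$ and $D=D_k(\beta)$.
The single center $\ln\gamma$ shows that $D\le\ln\gamma$.
The density of $X$ is at most $1$, so $\E(s-\gamma X)^+\le s^2/(2\gamma)$, and \eqref{eq:kappa} holds with $\kappa=\sqrt{D/(2\gamma)}$.
Apply Lemma~\ref{lem:master} with
\[
\alpha\equiv\infty,\qquad\theta=1/\ln B,\qquad\delta=\theta^2,\qquad\ell=2\ln B .
\]
Then $1-3\theta\le\rho/\theta\le1$, and each of $\kappa$, $\beta\Lambda/(B\theta)$ and $\beta e^{-\ell}$ is $O(\theta)$.
Dividing \eqref{eq:master} by $\theta$ and using $\Toff\ge1$, we obtain
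\begin{equation}\label{eq:expred}
\Toff\ge\big(1-O(1/\ln B)\big)(1+D).
\end{equation}

\emph{The $k$-median value.}
List the centers as $m_1\le\cdots\le m_k$, with repetitions if necessary.
By \eqref{eq:check}, the function $x+d_S(x)$ equals $m_1$ at $x=0$.
It has slope $\gamma$ on the intervals $(m_i,m_i+(m_{i+1}-m_i)/\gamma)$ and on $(m_k,\infty)$, and slope zero elsewhere.
With $\psi(y)=\gamma(1-e^{-y/\gamma})$, this gives
\[
1+\E\,d_S(X)=m_1+\sum_{i<k}e^{-m_i}\psi(m_{i+1}-m_i)+\gamma e^{-m_k}.
\]
Since $m_1\ge\psi(m_1)$, we have $1+D\ge V_k$, where
\[
V_0=\gamma,\qquad V_j=\min_{y\ge0}\big[\psi(y)+e^{-y}V_{j-1}\big].
\]
The inequality $\psi(y)\ge1-e^{-y}$ and the choice $y=0$ show that $1\le V_j\le\gamma$.
The minimum is attained at $y=\gamma\ln V_{j-1}/(\gamma-1)\le2\ln\gamma$.
At this point, $\psi(y)\ge(1-\eta)y$ with $\eta=(\ln\gamma)/\gamma$.
Induction and \eqref{eq:logmin} now give $V_j\ge(1-\eta)\widetilde L_j$, where $\widetilde L_0=\gamma$ and $\widetilde L_j=1+\ln\widetilde L_{j-1}$.

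Finally, $\widetilde L_1=1+\ln B-3\ln\ln B$ and $L_1\le1+\ln B$, so $\widetilde L_2\ge L_2-O(\ln\ln B/\ln B)$.
The map $v\mapsto1+\ln v$ is increasing and $1$-Lipschitz on $[1,\infty)$, so the same error bound holds for every $k\ge2$.
Since $L_k\le L_2=O(\ln\ln B)$, substituting into \eqref{eq:expred} proves the lower bound.
\end{proof}

\end{document}
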